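# Residual Balancing for Rough or Unknown Links in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact condition for $\sqrt n$-inference on the average treatment effect on the treated when the outcome follows a sparse nonlinear index model and neither overlap nor a propensity model is assumed. Meza Lopez (2025) requires a known $\mathcal C^3$ link and $k^2\log p=o(\sqrt n)$. We show that $\sqrt n\,\omega(\sqrt{k\log p/n})\to0$ suffices, where $\omega$ is the second modulus of smoothness of the link. If covariate means can be balanced given the index, the same condition suffices for an unknown link, through polynomial-time weights that never estimate it. For $p\ge n^{1+c}$ the condition is also necessary, separately for each non-affine link that is smooth outside a bounded interval. Necessity holds even when the link and both covariate distributions are known.

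## 1 Introduction

Adjusting for many covariates makes unconfoundedness more credible, but it undermines two other ingredients of standard treatment effect estimators. The propensity score becomes hard to estimate. The treated and control populations also become easy to tell apart, so that overlap fails (D'Amour et al., 2021).

The approximate residual balancing of Athey, Imbens and Wager (2018) can do without both. It fits a $k$-sparse linear outcome model in $p$ covariates and reweights the residuals to match covariate means. Meza Lopez (2025) carries the method over to outcome models $\psi(x^\top\beta)$. The main theorem of that paper (Theorem 3) gives asymptotic normality for a known $\mathcal C^3$ link $\psi$, with $p$ polynomial in $n$ and $k^2\log p=o(\sqrt n)$. It uses an additional second-order balance constraint. Its extension to unknown links requires $p=o(n)$.

We determine exactly how much the link matters. Put
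$$
\delta=\sqrt{\frac{k\log p}{n}},\qquad \omega(t)=\sup_{z\in\mathbb R,\ |u|\le t}|\psi(z+u)-2\psi(z)+\psi(z-u)|.
$$
For a fixed non-affine link, the dividing line for $\sqrt n$-inference is
$$
\sqrt n\,\omega(\delta)\to0. \tag{1}
$$
The paper makes three contributions.

1. **Sufficiency without derivatives.** Condition (1) gives asymptotic normality (Theorem 2). The link need not be differentiable, $p$ may grow exponentially in a power of $n$, and no second moments are balanced.
2. **Weights that do not use the link.** If covariate means can be balanced given the true index, a single convex program works under (1) for all Lipschitz links at once. It adapts to their smoothness with no logarithmic loss. The two covariate laws may be mutually singular.
3. **Necessity, link by link.** No estimator can weaken (1), and the minimax rate is $n^{-1/2}+\omega(\delta)$ (Theorem 3 and Corollary 1).

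For example, when $p\ge n^{1+c}$:

| Link | Order of $\omega(t)$ | $\sqrt n$-inference is possible |
|---|---|---|
| logistic, probit | $t^2$ | iff $k\log p=o(\sqrt n)$ |
| $\psi'(z)=1+\min(\lvert z\rvert,1)^{s-1}$, $1<s<2$ | $t^s$ | iff $k\log p=o(n^{1-1/s})$ |
| $\psi(z)=z+\max(z,0)$ | $t$ | for no $k\ge2$ |

### 1.1 Related work

**High-Dimensional Inference with a Known Link.** For twice differentiable links under strict overlap, Liu, Wang and Wang (2023) require $k\log p=o(\sqrt n)$. Kong (2025) requires $k\log p\log n=o(\sqrt n)$ and leaves unknown links open. Hirshberg and Wager (2018) reach $k\log p=o(\sqrt n)$ for average partial effects with a known $\mathcal C^3$ link. For a known smooth link, our sufficient condition therefore matches the best existing one. What we add is the treatment of rough and unknown links without overlap, and the converse.

**Balancing Weights.** Trading imbalance against dispersion is the approach of Zubizarreta (2015), Kallus (2020) and Hirshberg and Wager (2021). We follow the last paper in comparing fitted weights with oracle weights. Gu et al. (2026) and Gu (2026) balance adversarially over a general black-box class, which allows nonsmooth outcome models. The treatment effect result of Gu (2026) assumes overlap, and for sparse index models such an adversary faces a nonconvex search. Conditioning on the outcome index is the prognostic score idea of Hansen (2008).

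**Lower Bounds.** In linear models the threshold $\sqrt n/\log p$ comes from ignorance of the design covariance (Cai and Guo, 2017). Ours comes from the link and persists when the design is known. The exponent $1-1/s$ is familiar as a worst case over all $s$-smooth functionals (see Koltchinskii and Li, 2023), whereas our bound concerns one causal functional and each individual link. We use the sparse mixture calculation of Ingster, Tsybakov and Verzelen (2010) and classical facts about moduli of smoothness (DeVore and Lorentz, 1993).

Section 2 describes the model and the procedure. Section 3 establishes sufficiency and Section 4 necessity. Section 5 concludes, and the Appendix contains the proofs.

## 2 Setup and Notation

Unit $i$ has covariates $X_i\in\mathbb R^p$, treatment $W_i\in\{0,1\}$ and outcome $Y_i=Y_i(W_i)$. Units are i.i.d., and we condition on the treatment indicators. The $n_t$ treated units form the set $\mathcal T$ and have covariate law $Q$. The $n_c$ controls have covariate law $P$. The effect on the treated is $\tau=\mu_t-\mu_c$, where
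$$
\mu_t=\frac1{n_t}\sum_{i\in\mathcal T}\mathbb E[Y_i(1)\mid X_i],\qquad \mu_c=\frac1{n_t}\sum_{i\in\mathcal T}\mathbb E[Y_i(0)\mid X_i].
$$
The treated mean $\bar Y_t$ estimates $\mu_t$, so the problem is to estimate $\mu_c$.

We use $n$ controls for balancing, with $n\asymp n_t\asymp n_c-n$. Throughout,
$$
n\le p\le e^{\sqrt n},\qquad \delta\log n\to0.
$$
For $p<n$, the upper bounds hold with $\log n$ in place of $\log p$. The constants $L\ge2$ and $\kappa>0$ are fixed. Everything else may vary with $n$, including $\psi$ unless it is called fixed, so our conclusions are uniform. We write $\|D\|_{\infty\to r}=\sup_{\|\xi\|_\infty\le1}\|D\xi\|_r$.

**Assumption 1 (Unconfounded index model).** $W\perp(Y(0),Y(1))\mid X$ and $Y(0)=\psi(Z)+\varepsilon$, where $Z=X^\top\beta$, $\psi$ is continuous, $\|\beta\|_0\le k$ and $\|\beta\|_2\le L$. The noise satisfies $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^4\mid X]\le L$. Its conditional variance $\sigma^2(X)$ satisfies $\mathbb E_P|\log\sigma(X)|\le L$.

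**Assumption 2 (Sub-Gaussian design).** Under both $P$ and $Q$, $\mathbb E\exp\{(u^\top X)^2/L^2\}\le2$ for all unit vectors $u$.

A *working link* is a deterministic $\mathcal C^2$ function $\bar\psi$. Define
$$
B=1+|\bar\psi'(0)|+\|\bar\psi''\|_\infty,\qquad \Omega=\|\psi-\bar\psi\|_\infty+B\delta^2 .
$$
The default working link is $\bar\psi(z)=\int_{-1}^1(1-|u|)\psi(z+\delta u)\,du$. It satisfies $\|\psi-\bar\psi\|_\infty\le\omega(\delta)/2$ and $\delta^2\bar\psi''(z)=\psi(z+\delta)-2\psi(z)+\psi(z-\delta)$. For $L$-Lipschitz $\psi$ it therefore gives
$$
\Omega\le\tfrac32\,\omega(\delta)+(1+L)\delta^2. \tag{2}
$$
We consider two cases.

- **(K) Known link.** Any working link may be used, including $\psi$ itself if it is smooth.
- **(U) Unknown link.** We assume that $\psi$ is $L$-Lipschitz with $|\psi(0)|\le L$. The default $\bar\psi$ appears only in the analysis.

The procedure is as follows.

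**Step 0: Sample splitting.** Divide the controls into a pilot fold and a balancing fold $\mathcal C$ of size $n$.

**Step 1: Fit the index.** Compute $\hat\beta$ on the pilot fold (Section 3.4), and set $\hat Z=X^\top\hat\beta$.

**Step 2: Compute the weights.** For $\gamma\in\mathbb R^{\mathcal C}$, let $\nu_i=1/n_t$ on $\mathcal T$ and $\nu_i=-\gamma_i$ on $\mathcal C$. Sums involving $\nu_i$ run over $\mathcal T\cup\mathcal C$. Let $\mathcal A$ be the set of 1-Lipschitz functions with $|a(0)|\le1$. For $\|\xi\|_\infty\le1$, define $a_\xi\in\mathcal A$, linear in $\xi$, as follows.

- In case (K), $\xi$ is a scalar and $a_\xi=\xi\bar\psi'/B$.
- In case (U), let $t_0<\dots<t_N$ be the distinct values among $0$ and the $\hat Z_i$, $i\in\mathcal T\cup\mathcal C$. Then $a_\xi$ is the continuous function that equals $\xi_0$ at $0$, has slope $\xi_j$ on $[t_{j-1},t_j]$, and has slope zero outside $[t_0,t_N]$. Every $a\in\mathcal A$ agrees with some $a_\xi$ at all the $\hat Z_i$.

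Define the matrix $D(\gamma)$ by $D(\gamma)\xi=\sum_i\nu_ia_\xi(\hat Z_i)X_i$. The covariate imbalance is
$$
I_1(\gamma)=\min_{D'}\left\{\sqrt k\,\|D(\gamma)-D'\|_{\infty\to\infty}+\|D'\|_{\infty\to2}\right\}.
$$
Let $\eta=n^{-1/2}(\log p)^{-1/40}$ and $\rho=\delta^2+\eta$. The index imbalance is $I_0=0$ in case (K). In case (U) it is
$$
I_0(\gamma)=\sup_{g\in\mathcal G}\Big|\sum_i\nu_ig(\hat Z_i)\Big|,\qquad \mathcal G=\{g\in\mathcal A\cap\mathcal C^1:\ g'\text{ is }(\rho/\delta^2)\text{-Lipschitz}\}.
$$
For a fixed $\zeta>0$, solve the convex program
$$
\gamma=\arg\min_{\tilde\gamma}\ n\|\tilde\gamma\|_2^2+\zeta\left\{\frac{I_1(\tilde\gamma)}{\delta}+\frac{I_0(\tilde\gamma)}{\rho}+n^{3/4}\|\tilde\gamma\|_4\right\}. \tag{3}
$$

**Step 3: Estimate the effect.** Set $\hat\tau=\bar Y_t-\hat\mu_c$, where
$$
\hat\mu_c=\begin{cases}\dfrac1{n_t}\sum_{i\in\mathcal T}\bar\psi(\hat Z_i)+\sum_{i\in\mathcal C}\gamma_i\{Y_i-\bar\psi(\hat Z_i)\}&\text{in case (K)},\\[2mm] \sum_{i\in\mathcal C}\gamma_iY_i&\text{in case (U)}.\end{cases}
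$$

**Step 4: Estimate the variance.** Order $\mathcal C$ cyclically by $\hat Z_i$, and let $i^-$ and $i^+$ be the neighbours of $i$. In the spirit of Abadie and Imbens (2006), set
$$
\hat s_n^2=\Big|\sum_{i\in\mathcal C}\gamma_i^2(Y_i-Y_{i^-})(Y_i-Y_{i^+})\Big|.
$$

## 3 Theoretical guarantees

### 3.1 Bias-Variance Decomposition

Write $v=\beta-\hat\beta$, $U=X^\top v=Z-\hat Z$, and $\|v\|_{(k)}=\max(\|v\|_2,\|v\|_1/\sqrt k)$.

**Proposition 1.** *Under Assumption 1, for any weights $\gamma$ and $\delta\le1$,*
$$
\Big|\hat\mu_c-\mu_c-\sum_{i\in\mathcal C}\gamma_i\varepsilon_i\Big|\le B\,I_1(\gamma)\|v\|_{(k)}+\Big(2L+\frac\Omega\rho\Big)I_0(\gamma)+\Omega\sum_i|\nu_i|\Big(1+\frac{U_i^2}{\delta^2}\Big).
$$

We therefore want $I_1=O_p(\delta)$, $I_0=O_p(\rho)$ and $\|\gamma\|_2=O_p(n^{-1/2})$.

### 3.2 Balancing weights for rough or unknown links

The two parts of $I_1$ absorb different errors. Sampling noise is small in each coordinate. The error from using $\hat Z$ in place of $Z$ may be concentrated on a few coordinates, but it is small in Euclidean norm. Allowing for both means that we need population balance only at the true index.

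In case (U), the program balances $a(\hat Z)X$ for all Lipschitz $a$. This covers the unknown multiplier $\bar\psi'$, so no derivative is estimated.

**Remark 1 (Computation).** The semidefinite value $\min\{\sum_jd_j:D'^\top D'\preceq\operatorname{diag}(d)\}$ lies between $\|D'\|_{\infty\to2}^2$ and $\frac\pi2\|D'\|_{\infty\to2}^2$ (Nesterov, 1998). Its square root is a norm, and using it in $I_1$ changes only constants. Restricting $g'$ to be piecewise linear on a grid of mesh $n^{-3}$ makes $I_0$ the value of a linear program, with error at most $\rho n^{-2}\sum_i|\nu_i\hat Z_i|$. With these changes, (3) is a conic program of polynomial size and the results below are unaffected.

### 3.3 Feasibility of the Balancing Problem

**Assumption 3 (Population balance).** There is a function $w$, possibly signed, with $\|w\|_{L_5(P)}\le L$ such that:

- in case (K), $\mathbb E_P[w(X)\bar\psi'(Z)X]=m_t$, where $m_t=\mathbb E_Q[\bar\psi'(Z)X]$;
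- in case (U), $\mathbb E_P[w(X)a(Z)(1,X)]=\mathbb E_Q[a(Z)(1,X)]$ for all bounded measurable $a$.

The function $w$ need not be smooth or sparse, and it is never estimated. Under strict overlap, $w=dQ/dP$ works in both cases. Overlap is not needed, as the next two examples show.

**Example 3.1.** Let $\bar\psi=\psi$ and $\tilde\Sigma_c=\operatorname{Var}_P(\psi'(Z)X)$. Then
$$
w=\{\psi'(Z)X-\mathbb E_P[\psi'(Z)X]\}^\top\tilde\Sigma_c^{-1}m_t
$$
satisfies the identity in (K). Under the design conditions of Meza Lopez (2025, Theorem 2), this $w$ is sub-Gaussian with bounded parameter.

**Example 3.2.** Let $P=\mathcal N(0,I)$ and $\|\beta\|_2=1$. Suppose that the treated-to-control density ratio $r$ of the scalar $Z$ is bounded, and that $d(z)=\mathbb E_Q[X\mid Z=z]-z\beta$ has bounded Euclidean norm. Then $w=r(Z)\{1+d(Z)^\top X\}$ satisfies (U), although $Q$ may be singular with respect to $P$.

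**Assumption 4 (Pilot rate).** $\|\hat\beta-\beta\|_2=O_p(\delta)$ and $\|\hat\beta-\beta\|_1=O_p(\sqrt k\,\delta)$.

**Theorem 1.** *Under Assumptions 1–4, the solution of (3) satisfies*
$$
I_1(\gamma)=O_p(\delta),\qquad I_0(\gamma)=O_p(\rho),\qquad \|\gamma\|_4=O_p(n^{-3/4}).
$$
*Moreover $n\|\gamma\|_2^2\le\mathbb E_Pw^2+\zeta\,O_p(1)+o_p(1)$, where the stochastic terms do not depend on $\zeta$.*

### 3.4 Convergence Rate for the Pilot

Assumption 4 asks for the usual lasso rates. For completeness we verify it for monotone links. The ingredients are standard: iterative hard thresholding (Jain, Tewari and Kar, 2014; Dai et al., 2021), the monotone score of Balabdaoui, Groeneboom and Hendrickx (2019), and differencing of neighbours.

Call a fixed link *regular* if it is $L$-Lipschitz, $|\psi(0)|\le L$, and its difference quotients on each interval $[-T,T]$ are at least some $c_T>0$.

**Proposition 2.** *Let Assumptions 1 and 2 hold with a regular link. Suppose that:*

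- *in case (K), $\mathbb E_PXX^\top\succeq\kappa I$;*
- *in case (U), $\beta_1=1$, and $\mathbb E_P\operatorname{Var}(u^\top X\mid b^\top X)\ge\kappa\|u\|_2^2$ whenever $u_1=0$, $b_1=1$ and $\|b\|_2\le L$.*

*Then a polynomial-time pilot satisfies Assumption 4. In case (U) it uses only $k$, $L$, $\kappa$ and a lower bound on $c_T$ for one $T=T(L,\kappa)$.*

### 3.5 Asymptotic Normality

Let $s_n^2=\sum_{i\in\mathcal C}\gamma_i^2\sigma^2(X_i)$.

**Theorem 2.** *Let Assumptions 1–4 hold, in case (K) or (U).*

*(a) We have $s_n=O_p(n^{-1/2})$ and*
$$
\hat\mu_c-\mu_c=\sum_{i\in\mathcal C}\gamma_i\varepsilon_i+O_p(\Omega)+o_p(n^{-1/2}).
$$

*(b) If $\sqrt n\,\Omega\to0$ and $(n\|\gamma\|_2^2)^{-1}=O_p(1)$, then*
$$
(\hat\mu_c-\mu_c)/s_n\overset d\longrightarrow\mathcal N(0,1).
$$
*If in addition $\psi$ is $L$-Lipschitz, then $\hat s_n/s_n\to_p1$.*

*(c) The second condition in (b) always holds in case (U). In case (K) it follows from the first if $\|\bar\psi'\|_\infty\le L$ and $\|m_t\|_\infty\ge\kappa$.*

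A fixed non-affine link has $\omega(\delta)\gtrsim\delta^2$ (Appendix A.5). If it is also Lipschitz, then (2) shows that (1) implies $\sqrt n\,\Omega\to0$.

**Remark 2 (Comparison).** Meza Lopez (2025) allows $|\psi''|\lesssim\log p$ and also assumes the second condition in (b). Taking $\bar\psi=\psi$, our requirement becomes $k\log^2p=o(\sqrt n)$, or $k\log p=o(\sqrt n)$ for bounded curvature. Up to logarithms, the admissible sparsity rises from $n^{1/4}$ to $n^{1/2}$. We use three standard conditions that are not stated in that theorem: the $\ell_2$ pilot rate, a bound on $\|\beta\|_2$, and control of the link on the whole line.

## 4 Extension

### 4.1 Necessity of the condition

For the lower bound, let $Y(0)\mid X\sim F_Z$, where $F_z$ has mean $\psi(z)$ and, for a constant $L'$,
$$
1+\chi^2(F_z\,\|\,F_{z'})\le e^{L'(z-z')^2}. \tag{4}
$$
This holds for $F_z=\mathcal N(\psi(z),1)$ with any Lipschitz link. It also holds for binary outcomes with the logistic link. Call $\psi$ *smooth at infinity* if, for some $R$, it has a Lipschitz derivative on $(-\infty,-R]$ and on $[R,\infty)$.

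**Theorem 3.** *Fix a Lipschitz, non-affine link that is smooth at infinity, and a family satisfying (4). Let $2\le k\le p^{1/2-c_0}$ for some $c_0>0$. There are laws $P,Q$ satisfying Assumption 2 for some $L$, and a finite set of $k$-sparse vectors $\beta$ with $\|\beta\|_2\le2$, each satisfying Assumption 3(U) with $0\le w\le3$, such that the following hold even if $\psi$, $P$ and $Q$ are known.*

*(a) For some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \max_\beta\ \mathbb P_\beta\{|\hat\mu-\mu_c|\ge c\,\omega(\delta)\}\ge\tfrac12 .
$$

*(b) If (1) fails, no statistics $\hat\mu$ and $\hat s\ge0$ satisfy, uniformly in $\beta$,*
$$
\hat s=O_p(n^{-1/2}),\qquad(\hat\mu-\mu_c)/\hat s\overset d\longrightarrow\mathcal N(0,1). \tag{5}
$$

The construction hides a signal of size $\delta$ in one of two blocks of covariates. The blocks look alike among the controls but have different variances among the treated. A linear link is insensitive to this difference, while a nonlinear link turns it into a shift of order $\omega(\delta)$. The covariates that affect the outcome overlap strictly.

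For a regular link, define two models.

- $\mathcal M_{\rm K}(\psi)$ consists of the distributions satisfying Assumptions 1 and 2, $\mathbb E_PXX^\top\succeq\kappa I$ and $\|m_t\|_\infty\ge\kappa$, with the default working link.
- $\mathcal M_{\rm U}(\psi)$ consists of those satisfying Assumptions 1, 2 and 3(U) and condition (U) of Proposition 2.

**Corollary 1.** *Fix a regular, non-affine link that is smooth at infinity. Take $L$ large enough and then $\kappa$ small enough. The following hold over each of $\mathcal M_{\rm K}(\psi)$ and $\mathcal M_{\rm U}(\psi)$.*

*(a) If $2\le k\le p^{1/2-c_0}$, the minimax rate in probability for $\mu_c$ is $n^{-1/2}+\omega(\delta)$.*

*(b) If $k\ge2$ and $p\ge n^{1+c_0}$, statistics satisfying (5) uniformly exist if and only if (1) holds.*

*Over $\mathcal M_{\rm U}(\psi)$, both are attained without knowing $\psi$ or $\omega$.*

The exclusion of affine links matters when the design is known. For $\psi(z)=z$, the weights $\gamma_i=n^{-1}X_i^\top(\mathbb E_PXX^\top)^{-1}\mathbb E_QX$ are then available, and they leave a remainder $\sum_i\nu_iU_i=O_p(\delta/\sqrt n)$. So knowledge of the design removes the $\sqrt n/\log p$ barrier in the linear model, but not in the logistic model.

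## 5 Discussion and Conclusion

Without overlap, the cost of a nonlinear link is its second difference at the scale of the pilot error. First-order balance attains this cost, and Theorem 3 shows that no higher-order correction can reduce its order. When covariate means can be balanced given the index, not knowing the link costs nothing further in rate.

The procedure takes an upper bound $k$ on the sparsity as input, uses one sample split, and allows signed weights. We bound the dispersion of the weights but do not claim semiparametric efficiency. Our lower bound does not settle the threshold when $p=n^{1+o(1)}$.

## A Proofs

Below, $G$, $G'$ and $G_i$ are independent standard normal variables. We use the following bound for $m$ i.i.d. draws from $P$ or $Q$:
$$
\mathbb E\max_{j\le p}\frac1m\sum_{i=1}^mX_{ij}^4\lesssim1+\frac{\log^2p}{m}. \tag{6}
$$
To prove it, note that $\mathbb EX_{ij}^{4r}\le C^{4r}\mathbb EG^{4r}$ for all integers $r\ge0$. Expanding the power and using Gaussian concentration of the $\ell_4$ norm gives
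$$
\mathbb E\Big(\sum_iX_{ij}^4\Big)^r\le C^{4r}\,\mathbb E\Big(\sum_iG_i^4\Big)^r\le\{C'(m^{1/4}+\sqrt r)\}^{4r}.
$$
Take $r=\lceil\log p\rceil$, sum over $j$, and take $r$-th roots.

### A.1 Proof of Proposition 1

We have $\sum_{\mathcal C}\gamma_iY_i-\mu_c=\sum_{\mathcal C}\gamma_i\varepsilon_i-\sum_i\nu_i\psi(Z_i)$. By Taylor's theorem,
$$
\psi(Z_i)=\bar\psi(\hat Z_i)+\bar\psi'(\hat Z_i)U_i+r_i,\qquad|r_i|\le\|\psi-\bar\psi\|_\infty+\tfrac12BU_i^2\le\Omega\Big(1+\frac{U_i^2}{\delta^2}\Big).
$$
The $r_i$ give the last term of the bound.

For any vector $u$, Hölder's inequality applied to $D(\gamma)-D'$ and to $D'$ gives
$$
\Big|\sum_i\nu_ia_\xi(\hat Z_i)X_i^\top u\Big|\le I_1(\gamma)\|u\|_{(k)}. \tag{7}
$$
In both cases $\bar\psi'/B$ agrees with some $a_\xi$ at the $\hat Z_i$. Taking $u=v$ gives the first term.

The sum $\sum_i\nu_i\bar\psi(\hat Z_i)$ is cancelled by the estimator in case (K). In case (U), we have $|\bar\psi(0)|\le2L$, $|\bar\psi'|\le L$ and $|\bar\psi''|\le\Omega/\delta^2$. Hence $\bar\psi/(2L+\Omega/\rho)\in\mathcal G$, which gives the middle term. ∎

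### A.2 Proof of Theorem 1

Condition on the pilot fold. By Assumption 4 we may assume $\|v\|_{(k)}\le C\delta$. Then $Z$, $\hat Z$ and $U/\delta$ have bounded moments of each order under $P$ and $Q$.

By optimality in (3), it suffices to exhibit weights $\gamma^\circ$ that satisfy the three displayed bounds and $n\|\gamma^\circ\|_2^2=\mathbb E_Pw^2+o_p(1)$.

**(A) Oracle weights.** Let $w_i=w(X_i)$ and $\gamma^w_i=w_i/n$. Denote the associated signed masses by $\nu^w_i$, and put
$$
\nu^w(f)=\sum_i\nu_i^wf(X_i),\qquad\Lambda(f)=\mathbb E_Qf-\mathbb E_P[wf].
$$
The claims about $\|\gamma^w\|_2$ and $\|\gamma^w\|_4$ follow from $\mathbb E_Pw^4\le L^4$.

Define $D'\xi=\Lambda(a_\xi(\hat Z)X)$, where $\Lambda$ integrates over a fresh $X$ with $a_\xi$ held fixed. Assumption 3 gives $\Lambda(a_\xi(Z)X)=0$. Since $a_\xi$ is 1-Lipschitz, every unit vector $u$ satisfies
$$
|u^\top D'\xi|\le\mathbb E_Q|U\,u^\top X|+\mathbb E_P|w\,U\,u^\top X|\lesssim\delta .
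$$
Thus $\|D'\|_{\infty\to2}\lesssim\delta$. Next,
$$
\|D(\gamma^w)-D'\|_{\infty\to\infty}\le\max_j\sup_{a\in\mathcal A}\big|(\nu^w-\Lambda)(a(\hat Z)X_j)\big|.
$$
We bound the control part of the right side; the treated part is the same with $w\equiv1$. By symmetrization, its mean is at most a constant times $\mathbb E\max_jF_j$, where
$$
F_j=\sup_{a\in\mathcal A}\Big|\frac1n\sum_{i\in\mathcal C}G_iw_iX_{ij}a(\hat Z_i)\Big|.
$$
Let $V^2=\max_jn^{-1}\sum_{\mathcal C}w_i^2X_{ij}^2(1+|\hat Z_i|)^4$. By Cauchy–Schwarz, (6) and $\log^2p\le n$, we have $\mathbb EV^2\lesssim1$.

Write $a(z)=a(0)+\int_0^za'(t)\,dt$. Only units with $|\hat Z_i|\ge|t|$ contribute to the coefficient of $a'(t)$. So, given the data,
$$
\mathbb E_GF_j\le\frac V{\sqrt n}\Big(1+\int_{\mathbb R}\frac{dt}{(1+|t|)^2}\Big)=\frac{3V}{\sqrt n}.
$$
Also, $F_j$ is $(V/\sqrt n)$-Lipschitz in $(G_i)$. Gaussian concentration gives $\mathbb E_G\max_jF_j\lesssim V\sqrt{\log p/n}$. Hence $I_1(\gamma^w)=O_p(\delta)$, and $\gamma^\circ=\gamma^w$ settles case (K).

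**(B) A correction along the true index.** In case (U), put $\theta=1/\log p$ and $h=\theta^{1/10}$. For $l\in\mathbb Z$, let
$$
J_l=[lh,(l+1)h),\qquad P_l=P(Z\in J_l),\qquad e_l=\nu^w(1\{Z\in J_l\}).
$$
For an interval $J$, Assumption 3 shows that $\nu^w(1\{Z\in J\})$ has mean zero. Its variance is at most
$$
\mathbb E_P[w1\{Z\in J\}]/n_t+\mathbb E_P[w^21\{Z\in J\}]/n.
$$
Summing over cells, and applying Cauchy–Schwarz within a cell, we get
$$
\sum_l\mathbb Ee_l^2\lesssim\frac1n,\qquad\mathbb E|\nu^w(1\{Z\in J\})|\lesssim\frac{P_l^{1/4}}{\sqrt n}\quad\text{for }J\subset J_l. \tag{8}
$$

Call a cell *heavy* if $P_l\ge\theta$, and *light* otherwise. There are at most $\sqrt n$ heavy cells, and $n\theta\ge\sqrt n$. By Chernoff's bound, with probability tending to one each heavy cell contains $N_l\ge n\theta/2$ units of $\mathcal C$. Set $c_i=e_l/N_l$ for these units and $c_i=0$ for the others. Let $\gamma^\circ=\gamma^w+c$, so that its signed masses $\nu^\circ$ sum to zero on every heavy cell.

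By (8),
$$
\|c\|_2^2\le\frac2{n\theta}\sum_le_l^2=O_p\Big(\frac{\log p}{n^2}\Big)=O_p(n^{-3/2}).
$$
So the norm bounds pass from $\gamma^w$ to $\gamma^\circ$. By Cauchy–Schwarz and (6),
$$
\|D(\gamma^\circ)-D(\gamma^w)\|_{\infty\to\infty}\le\|c\|_2\max_j\Big\{\sum_{i\in\mathcal C}(1+|\hat Z_i|)^2X_{ij}^2\Big\}^{1/2}=O_p\Big(\sqrt{\frac{\log p}n}\Big).
$$
Hence $I_1(\gamma^\circ)=O_p(\delta)$.

For $g\in\mathcal A$, write $g(z)=g(lh)+\int_{lh}^zg'$ on $J_l$. This gives
$$
\Big|\sum_i\nu_i^\circ g(Z_i)\Big|\le\sum_{l\text{ light}}(1+|lh|)|e_l|+\sum_l\int_{J_l}\big|\nu^w(1\{Z\in J_l,\ Z>t\})\big|\,dt+h\sum_l|e_l|.
$$
The right side does not depend on $g$. By (8), its mean is at most a constant times
$$
n^{-1/2}\Big\{\theta^{1/8}\sum_l(1+|lh|)P_l^{1/8}+h\sum_lP_l^{1/4}\Big\}.
$$
The first sum is $O(1/h)$, because $P_l\le Ce^{-(lh)^2/C}$. By Hölder's inequality, the second is at most
$$
\Big\{\sum_lP_l(1+|lh|)^6\Big\}^{1/4}\Big\{\sum_l(1+|lh|)^{-2}\Big\}^{3/4}\lesssim h^{-3/4}.
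$$
Since $\theta^{1/8}/h=h^{1/4}=\theta^{1/40}$, we conclude that
$$
\sup_{g\in\mathcal A}\Big|\sum_i\nu_i^\circ g(Z_i)\Big|=O_p(\eta). \tag{9}
$$

**(C) Passing to the fitted index.** Let $M=\rho/\delta^2\ge1$ and $g\in\mathcal G$. Then $g'/M\in\mathcal A$ and $|g(Z)-g(\hat Z)-g'(\hat Z)U|\le MU^2/2$. By (9) and (7),
$$
I_0(\gamma^\circ)\le O_p(\eta)+MI_1(\gamma^\circ)\|v\|_{(k)}+M\|\nu^\circ\|_2\Big(\sum_iU_i^4\Big)^{1/2}=O_p(\eta+M\delta^2)=O_p(\rho).\qquad∎
$$

### A.3 Proof of Proposition 2

**(A) The algorithm.** In case (K), let $\mathcal B=\{b:\|b\|_2\le L\}$ and call all coordinates free. In case (U), add the constraint $b_1=1$ to $\mathcal B$ and call the other coordinates free. Start with all free coordinates equal to zero.

For $r=J,J-1,\dots,1$, where $J=\lceil C\log n\rceil$, take a fresh batch of $m=2\lfloor(n_c-n)/(4r^2)\rfloor$ pilot units. Let $b$ be the current iterate and $V_i=X_i^\top b$. In case (U), sort the batch by $V_i$ and form disjoint consecutive pairs $(i,j)$. Put
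$$
A=\frac1m\sum_iX_i\{Y_i-\psi(V_i)\}\ \text{ in case (K)},\qquad A=\frac1m\sum_{(i,j)}(X_i-X_j)(Y_i-Y_j)\ \text{ in case (U)}.
$$
On the free coordinates, form $y=b+\lambda A$ and keep its $k'$ largest entries in absolute value. Project the result onto $\mathcal B$ to get the next iterate $b^+$. The projection preserves sparsity. The constants $\lambda$, $k'/k$ and $C$ are chosen below.

**(B) The drift.** Condition on the earlier batches. In case (K), $\mathbb EA=H(\beta-b)$ with $H=\mathbb E[\alpha XX^\top]$, where $\alpha\in[0,L]$ is the difference quotient of $\psi$ between $Z$ and $X^\top b$. We set a quotient equal to $L$ when its two points coincide.

In case (U), the units are independent given $V=(V_i)$, and
$$
\mathbb E[A\mid V]=H(\beta-b)+Hb,\qquad H=\frac1m\sum_{(i,j)}\mathbb E[\alpha_{ij}(X_i-X_j)(X_i-X_j)^\top\mid V],
$$
where $\alpha_{ij}$ is the quotient between $Z_i$ and $Z_j$.

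We claim that, with probability at least $1-e^{-cm}$,
$$
c_*\le u^\top Hu\le C_*\quad\text{for all $3k'$-sparse unit vectors $u$ on the free coordinates}, \tag{10}
$$
where $c_*,C_*>0$ do not depend on $k'/k$. In case (K), $\alpha\ge c_T$ on the event $\{|Z|\vee|X^\top b|\le T\}$. For large $T$, (10) follows by Cauchy–Schwarz.

In case (U), we have $c_T(H_1-H_2)\preceq H\preceq2LH_3$, where
$$
H_1=\frac1m\sum_i\operatorname{Var}(X_i\mid V_i),\qquad H_3=\frac1m\sum_i\mathbb E[X_iX_i^\top\mid V_i],
$$
and $H_2\succeq0$ is defined like $H$ with $1\{|Z_i|\vee|Z_j|>T\}$ in place of $\alpha_{ij}$. Moreover,
$$
u^\top H_2u\le\frac1m\sum_i\mathbb E\big[2(u^\top X_i)^21\{|u^\top X_i|>T\}+4T^21\{|Z_i|>T\}\mid V_i\big].
$$
For large $T$, the mean of this bound is at most $\kappa/16$, while $\mathbb E\,u^\top H_1u\ge\kappa$.

The bound, $u^\top H_1u$ and $u^\top H_3u$ are all averages of i.i.d. sub-exponential variables. Apply Bernstein's inequality on a $1/4$-net of each sparse coordinate sphere. The nets have total log-cardinality $O(k\log p)=o(m)$, because $\delta\log n\to0$. Passing from the nets to the spheres costs a factor 2 for each of $H_1-\mathbb EH_1$, $H_2$ and $H_3$. This proves (10).

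**(C) The errors.** In case (U), sorting gives $b^\top Hb\le4L\max_iV_i^2/m$. Since $H\succeq0$, it follows that $|u^\top Hb|\lesssim\max_i|V_i|/\sqrt m$ for the vectors $u$ in (10). This bound has mean $O(\sqrt{\log n/m})$.

In both cases, let $\tilde A$ be $A$ minus its conditional mean from (B). Symmetrization, Cauchy–Schwarz and (6) give
$$
\mathbb E\|\tilde A\|_\infty\lesssim\sqrt{\frac{\log p}m}\Big(1+\frac{\log^2p}m\Big)^{1/4}\lesssim r^2\sqrt{\frac{\log p}n}.
$$

**(D) Contraction.** Work on the free coordinates. Let $S$ be the union of the kept set and the supports of $b$ and $\beta$, so that $|S|\le3k'$. With $\lambda=1/C_*$, the event (10) implies
$$
\|(y-\beta)_S\|_2\le(1-c_*/C_*)\|b-\beta\|_2+E_r,\qquad\mathbb EE_r\lesssim r^2\delta .
$$
Thresholding discards at most $k$ entries on the support of $\beta$. None of them exceeds in size any of the at least $k'-k$ kept entries off that support. Hence
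$$
\|b^+-\beta\|_2\le\Big(1+\sqrt{\frac k{k'-k}}\Big)\|(y-\beta)_S\|_2.
$$
For large $k'/k$, each step therefore contracts by a constant $q<1$. With probability tending to one, the final error is at most $2Lq^J+2\sum_rq^{r-1}E_r$. This is $O_p(\delta)$ for large $C$. The $\ell_1$ rate follows because the error vector is $O(k)$-sparse. ∎

### A.4 Proof of Theorem 2

**(a)** Theorem 1 gives $\|\nu\|_2=O_p(n^{-1/2})$. Hence $s_n=O_p(n^{-1/2})$, and $\sum_i|\nu_i|(1+U_i^2/\delta^2)=O_p(1)$ by Cauchy–Schwarz. The bound in Proposition 1 is then $O_p(B\delta^2+\rho+\Omega)=O_p(\Omega+\eta)$, and $\eta=o(n^{-1/2})$.

**(b)** Let $\pi_x$ be the fraction of $\mathcal C$ with $\sigma^2(X_i)<x$, where $0<x<1$. Then $\mathbb E\pi_x\le2L/\log(1/x)$, and
$$
ns_n^2\ge x\big(n\|\gamma\|_2^2-n^{3/2}\|\gamma\|_4^2\sqrt{\pi_x}\big).
$$
Taking $x$ small shows that $(ns_n^2)^{-1}=O_p(1)$.

Condition on the pilot fold and all covariates. The weights are then fixed, and the $\varepsilon_i$, $i\in\mathcal C$, are independent and centred. The Lyapunov ratio is at most $L\|\gamma\|_4^4/s_n^4=O_p(1/n)$. Together with (a), this gives the normal limit.

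For $\hat s_n$, let $d_i^\pm=\psi(Z_i)-\psi(Z_{i^\pm})$. The cyclic gaps between the $\hat Z_i$ sum to at most $4\max_i|\hat Z_i|$, so
$$
\|d^\pm\|_4^4\lesssim\sum_iU_i^4+\max_i\hat Z_i^4=o_p(n).
$$
By Hölder's inequality, the terms of $\hat s_n^2$ that contain some $d_i^\pm$ total $\|\gamma\|_4^2\,o_p(\sqrt n)=o_p(1/n)$.

The remaining products $(\varepsilon_i-\varepsilon_{i^-})(\varepsilon_i-\varepsilon_{i^+})$ have conditional mean $\sigma^2(X_i)$ and bounded conditional variance. Each is independent of all but four of the others. Their weighted sum is therefore $s_n^2+O_p(\|\gamma\|_4^2)=s_n^2+o_p(1/n)$.

**(c)** In case (U), taking $g\equiv1$ in $I_0$ gives $\sum_i\gamma_i=1+o_p(1)$. Hence $n\|\gamma\|_2^2\ge1-o_p(1)$.

In case (K), choose $j$ with $|m_{t,j}|\ge\kappa$, and note that $B\delta\le\Omega/\delta\le\sqrt n\,\Omega\to0$. The treated average of $\bar\psi'(\hat Z_i)X_{ij}$ is $m_{t,j}+O_p(B\delta+n^{-1/2})$. By (7), the weighted control sum differs from it by $O_p(B\delta)$. Hence
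$$
\kappa-o_p(1)\le L\|\gamma\|_2\Big(\sum_{i\in\mathcal C}X_{ij}^2\Big)^{1/2}=\|\gamma\|_2\,O_p(\sqrt n).\qquad∎
$$

### A.5 Proof of Theorem 3

**(A) A point where the link is rough.** Since $\psi$ is not affine, there is a smooth compactly supported $\varphi$ with $\int\psi\varphi''\ne0$. Enlarge $R$ so that $[-R,R]$ contains its support. Let $t_*=c_1\delta$, where the constant $c_1\le1$ is chosen in (C). Define
$$
\Delta=\max_{|z|\le R+2,\ 0\le t\le t_*}|\mathbb E\psi(z+tG)-\psi(z)|,
$$
and let $(z_0,t)$ attain the maximum.

Moving the shift onto $\varphi$ and expanding gives
$$
\int\{\mathbb E\psi(z+t_*G)-\psi(z)\}\varphi(z)\,dz=\frac{t_*^2}2\int\psi\varphi''+o(t_*^2).
$$
So $\Delta\gtrsim\delta^2$. The same argument applied to second differences gives $\omega(\delta)\gtrsim\delta^2$.

Now let $\tilde\psi(z)=t_*^{-2}\int_0^{t_*^2}\mathbb E\psi(z+\sqrt u\,G)\,du$. By the heat equation,
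$$
\tilde\psi''(z)=2t_*^{-2}\{\mathbb E\psi(z+t_*G)-\psi(z)\}.
$$
Thus $|\tilde\psi-\psi|\le\Delta$ and $|\tilde\psi''|\le2\Delta/t_*^2$ on $[-R-2,R+2]$. A second difference of $\psi$ with step at most $\delta\le1$ is therefore at most $(4+2c_1^{-2})\Delta$ in size if its centre lies in $[-R-1,R+1]$. Otherwise it is $O(\delta^2)$, by smoothness at infinity. Hence $\Delta\gtrsim\omega(\delta)$.

**(B) The design.** Split $\{3,\dots,p\}$ into blocks $\mathcal I_1$ and $\mathcal I_0$, each of size at least $p/3$. For $a,b\in\{0,1\}$, let $Q_{ab}$ be the law under which $X_1=z_0$, $X_2=1$, and, independently, $X_{\mathcal I_1}\sim\mathcal N(0,aI)$ and $X_{\mathcal I_0}\sim\mathcal N(0,bI)$. Take
$$
Q=Q_{10},\qquad P=\tfrac13\{Q_{11}+Q_{00}+\mathcal N(0,I_p)\},\qquad\beta_S=\mathbf e_1+\frac{t}{\sqrt{k-1}}\mathbf 1_S,
$$
where $S$ ranges over the $(k-1)$-subsets of $\mathcal I_1$ and of $\mathcal I_0$. Let the treated outcomes be identically zero. Assumption 2 holds because $z_0$ is bounded.

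For $S\subset\mathcal I_j$, take $w=dQ_{jj}/dP\in[0,3]$. The vector $(X_1,X_2,X_{\mathcal I_j})$ determines $Z$ and has the same law under $Q_{jj}$ and $Q$. The other block has conditional mean zero under both laws. So Assumption 3(U) holds.

If $S\subset\mathcal I_0$, then $\mu_c=\psi(z_0)$. If $S\subset\mathcal I_1$, then $\mu_c$ is an average of $n_t$ independent copies of $\psi(z_0+tG)$. Since $\delta/\sqrt n=o(\delta^2)$, in that case
$$
\mu_c-\psi(z_0)=\pm\Delta+O_p(\delta/\sqrt n)=\pm\Delta\{1+o_p(1)\}, \tag{11}
$$
with a deterministic sign.

**(C) The two blocks cannot be told apart.** Let $\mathbb P_j$ be the law of the data when $S$ is uniform in $\mathcal I_j$. The treated data do not depend on $S$. For one control, define a reference law as follows. Draw $X\sim P$. If $X$ is the atom of $Q_{00}$, draw $Y\sim F_{z_0}$. Otherwise draw $Y\sim F_{X_1+tG'}$, with $G'$ independent and unobserved.

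Let $\ell_S$ be the likelihood ratio of $\beta_S$ against this law. It equals 1 on the atom. Off the atom, it is a fixed function of $(X_1,Y)$ and $G_S=(k-1)^{-1/2}\sum_{l\in S}X_l$, and it has conditional mean 1 given $(X_1,Y)$.

Under the reference law and off the atom, $(G_S,G_{S'})$ is a standard normal pair independent of $(X_1,Y)$. Its correlation is $r=|S\cap S'|/(k-1)\in[0,1]$. Expanding in Hermite polynomials and using $r^d\le r$ for $d\ge1$, we get
$$
\mathbb E\ell_S\ell_{S'}\le1+r(\mathbb E\ell_S^2-1).
$$
By (4) and convexity of $\chi^2$ in its second argument, for large $n$,
$$
\mathbb E\ell_S^2-1\le\mathbb Ee^{L't^2(G-G')^2}-1=(1-4L't^2)^{-1/2}-1\le4L't^2 .
$$

Choose $c_1$ so that $4L'n_ct_*^2/(k-1)\le c_0\log p$. For independent uniform $S,S'$ in one block, $|S\cap S'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Writing $\mathbb P_*$ for the reference law of the whole sample, we obtain for $j=0,1$
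$$
1+\chi^2(\mathbb P_j\,\|\,\mathbb P_*)\le\mathbb E\,p^{c_0|S\cap S'|}\le(1+3kp^{c_0-1})^k\le\exp(3p^{-c_0})\to1 .
$$
Therefore $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to0$.

**(D) Conclusion.** Consider the test that rejects $\mathbb P_0$ when $|\hat\mu-\psi(z_0)|\ge\Delta/2$. By (11), it is correct whenever $|\hat\mu-\mu_c|<\Delta/3$, outside an event of vanishing probability. Its two error probabilities sum to at least $1-o(1)$. This proves (a).

For (b), pass to a subsequence on which $\sqrt n\Delta$ is bounded below and the sign in (11) is constant, say positive. Suppose that (5) holds. The statistic $T_0=(\hat\mu-\psi(z_0))/\hat s$ is asymptotically standard normal under $\mathbb P_0$, and hence under $\mathbb P_1$. Under $\mathbb P_1$, so is $T_1=(\hat\mu-\mu_c)/\hat s$. With $\Phi$ the normal distribution function, it follows that
$$
\mathbb E_1[\Phi(T_0)-\Phi(T_1)]\to0.
$$
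However, $T_1\le T_0-\Delta/(2\hat s)$ with probability tending to one, and both $T_0$ and $\hat s/\Delta$ are $O_p(1)$. So this expectation is bounded away from zero, a contradiction. ∎

### A.6 Proof of Corollary 1

**Upper bounds.** In $\mathcal M_{\rm K}(\psi)$, let $\Gamma=\mathbb E_P[\bar\psi'(Z)^2XX^\top]$. Since $\bar\psi'\ge c_{T+1}$ on $[-T,T]$, Cauchy–Schwarz gives $\Gamma\succeq(c_{T+1}^2\kappa/2)I$ for large $T$. Also $\|m_t\|_2\lesssim1$. So $w=\bar\psi'(Z)X^\top\Gamma^{-1}m_t$ satisfies Assumption 3(K), possibly with a larger constant.

In both models, Proposition 2 supplies the pilot. Theorem 2, together with (2) and $\omega(\delta)\gtrsim\delta^2$, gives the rate in (a) and sufficiency in (b).

**Lower bounds.** With standard normal noise, the distributions of Appendix A.5 belong to both models. Indeed, $\mathbb E_PXX^\top\succeq I/3$ and $m_{t,2}=\mathbb E_Q\bar\psi'(Z)\gtrsim1$. For $u_1=0$, $b_1=1$ and $\|b\|_2\le L$, the Gaussian component of $P$ gives
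$$
\mathbb E_P\operatorname{Var}(u^\top X\mid b^\top X)\ge\frac13\min_{x\in\mathbb R}\|u-xb\|_2^2\ge\frac{\|u\|_2^2}{3L^2}.
$$
Theorem 3(a) therefore gives the term $\omega(\delta)$.

For the term $n^{-1/2}$, keep the same design and compare $\beta=\mathbf e_1$ with $\beta=\mathbf e_1+n^{-1/2}\mathbf e_2$. Both satisfy Assumption 3(U) with $w=dQ_{00}/dP$. By (4), the $\chi^2$ divergence between the two samples is bounded. The values of $\mu_c$ differ by $\psi(z_0+n^{-1/2})-\psi(z_0)\gtrsim n^{-1/2}$. Le Cam's two-point argument completes (a).

For necessity in (b), replace $k$ by $\min(k,\lceil\sqrt n\rceil)$. Condition (1) still fails, because $\omega(\delta)\gtrsim\delta^2$. The new sparsity is at most $p^{1/2-c}$ for some $c>0$, so Theorem 3(b) applies. ∎

## References

- Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
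- Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.
- Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* 46.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
- D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *J. Econometrics* 221.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
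- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.
- Hirshberg, D. A. and Wager, S. (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.
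- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Kong, J. (2025). Causal inference in high-dimensional generalized linear models with binary outcomes. arXiv:2510.16669.
- Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.
- Meza Lopez, I. (2025). Residual balancing for non-linear outcome models in high dimensions. arXiv:2511.00324.
- Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.
- Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110.
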